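\documentclass[manuscript,screen,nonacm]{acmart}

\AtEndPreamble{%
  \theoremstyle{acmdefinition}
  \newtheorem{remark}[theorem]{Remark}}

\newcommand{\aut}{\mathcal{A}}
\newcommand{\winCond}{\mathcal{W}}
\newcommand{\act}{\mathit{Act}}
\newcommand{\inv}{\mathit{Inv}}
\newcommand{\step}{\mathit{step}}
\newcommand{\cont}{\mathbf{c}}
\newcommand{\env}{\mathbf{e}}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\blank}{{\sqcup}}
\newcommand{\goal}{q_{\mathit{goal}}}

\begin{document}

\title{A Short Proof that Reachability Timed CLTLoc Games Are EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Timed CLTLoc Game (TCG), a controller commits to an action, after which the environment decides its outcome and, in some locations, its timing.
Manini, Rossi, and San Pietro showed that solving reachability TCGs is EXPTIME-complete on arenas with at least two clocks, with constants written in binary.
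Their proof takes as given the region abstraction and the EXPTIME-hardness of countdown games.

This paper gives a short proof of the same theorem that starts from the definitions.
For the lower bound, we write a known game on the computation table of a Turing machine directly as a TCG.
The reduction has one family of transitions, no gadgets, and no intermediate problem, and it is verified by one induction.
For the upper bound, we compute the usual backward fixed point on the original game, rounding clock values to a finite grid.
No strategy has to be translated from one game to another.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A controller often decides what is to be done without deciding how long it takes or how it ends.
Manini, Rossi, and San Pietro~\cite{MRS} model this situation by \emph{Timed CLTLoc Games} (TCGs), which are played on Timed Automata and have objectives written in Constraint Linear Temporal Logic over clocks (CLTLoc).
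They prove that solving reachability TCGs is EXPTIME-complete on arenas with at least two clocks, with constants in binary~\cite[Section~5.4]{MRS}.

Both halves of their proof pass through other games.
For membership, the arena is extended with the clocks of the objective and then replaced by its region transition system, and each step comes with a theorem that translates strategies in both directions.
For hardness, a TCG simulates a countdown game, whose EXPTIME-hardness is a separate theorem.
We show that these intermediate games can be dropped.

\textbf{Related works.}
Jurdzi\'nski, Laroussinie, and Sproston~\cite{JLS} proved countdown games EXPTIME-hard by simulating alternating Turing machines, with gadgets that inspect the tape.
Jurdzi\'nski and Trivedi~\cite{JT} deduced hardness for timed games with two clocks, and the reduction of~\cite{MRS} follows theirs.

The simplest hardness proof for countdown games that we know, and the work closest to ours, is by Jan\v{c}ar, Osi\v{c}ka, and Sawa~\cite{JOS18,JOS23}.
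One player claims a symbol in the computation table of a deterministic machine and justifies it by three symbols of the previous row; the opponent challenges one of the three.
The current cell is stored as one number, which changes by $m-1$, $m$, or $m+1$, where $m$ is the length of a row.
The idea goes back to Chandra, Kozen, and Stockmeyer~\cite{CKS}; see also~\cite{JS}.
We take this game and this encoding from those works.
To fit them into a counter game, \cite{JOS18} adds gadgets that test for the tape borders and check the first row, while \cite{JOS23} passes through an auxiliary problem on recursively defined sequences.
To reach TCGs, either argument must still be followed by the simulation of~\cite{MRS}.

The ingredients of our upper bound are also known.
The equivalence on valuations is that of Alur and Dill~\cite{AD}, up to the choice of cutoff, and the fixed point is that of Maler, Pnueli, and Sifakis~\cite{MPS}, as adapted in~\cite{MRS}.
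The description of regions by monotone bijections of the time line comes from~\cite{FHL,BL,CLP}, and the use of a finite grid from work on discretization such as~\cite{GPV}.
We prove the few facts that we need.

\textbf{Contributions.}
The theorem is that of~\cite{MRS}; our contribution is a shorter, self-contained proof, based on the following simplifications.
(i)~One round of a TCG is exactly one claim and one challenge, so the arena can be the graph of the machine's local rule, with no auxiliary locations.
(ii)~Taking $m$ much larger than the number of rows removes the tape borders and leaves a single position of the play at which the goal can hold. The goal formula can then simply list the first row.
(iii)~Running the fixed point on concrete configurations, with all clocks included, removes both translations of strategies from the upper bound.

Sections~\ref{sec:background} and~\ref{sec:games} contain the definitions.
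Section~\ref{sec:solving} proves the upper bound, and Section~\ref{sec:complexity} proves the lower bound and the theorem.
Section~\ref{sec:conclusion} concludes.

\section{Theoretical Background}
\label{sec:background}

A \emph{valuation} of a finite set $X$ of clocks is a map $v : X \to \mathbb{R}_{\ge 0}$.
The valuation $v+\delta$ adds $\delta$ to every clock, and $v[Y \leftarrow 0]$ sets the clocks in $Y$ to zero.
A \emph{clock constraint} is a Boolean combination of comparisons $x \sim c$, with $x \in X$, $c \in \mathbb{N}$, and ${\sim} \in \{<,\le,=,\ge,>\}$.
All constants are written in binary.

\begin{definition}
A \emph{Timed Automaton} $\aut = (\act, Q, Q_0, X_\aut, T, \inv)$ has finite sets $\act$ of actions, $Q$ of locations, $Q_0 \subseteq Q$ of initial locations, $X_\aut$ of clocks, and $T$ of transitions.
A transition $(q,a,\gamma,Y,q')$ leads from $q$ to $q'$ with action $a$, has a clock constraint $\gamma$ over $X_\aut$ as its guard, and resets $Y \subseteq X_\aut$.
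Each location $q$ has a clock constraint $\inv(q)$ over $X_\aut$ as its invariant.
\end{definition}

\textbf{Reachability formulae.}
A \emph{pure} CLTLoc formula is a Boolean combination of locations and clock constraints, evaluated on a pair $(q,v)$.
For pure $\varphi$ and $\psi$, a sequence of such pairs satisfies $\varphi \Until \psi$ if $\psi$ holds at some position and $\varphi$ holds at all earlier ones.
We write $\Diamond\psi$ for $\top \Until \psi$.

\textbf{Computation tables.}
Let $L$ be a language in EXPTIME.
Fix a deterministic Turing machine that decides $L$ in exponential time, on one tape with cells indexed by $\mathbb{Z}$.
As usual, we may assume that it starts on cell~$0$, where the input begins, and that it returns to that cell and blanks it before halting.
A halted machine repeats its configuration forever.

Let $\Sigma$ consist of the tape symbols, including the blank $\blank$, and the pairs (state, tape symbol), which mark the head.
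For an input $w$ of length $n$, let $R_t(i) \in \Sigma$ be the content of cell $i$ after $t$ steps.
Then $R_0(i) = \blank$ for $i \notin [0,n]$.
Put $\alpha = (\text{accepting state}, \blank)$.
For a suitable polynomial $p$ with natural coefficients, the number $H = 2^{p(n)} \ge n$ satisfies
\begin{equation}
\label{eq:accept}
w \in L \iff R_H(0) = \alpha .
\end{equation}
The head moves by at most one cell per step, so there is a \emph{local rule} $f : \Sigma^3 \to \Sigma$, independent of $w$, with
\begin{equation}
\label{eq:rule}
R_{t+1}(i) = f\bigl(R_t(i-1), R_t(i), R_t(i+1)\bigr) \qquad (t \in \mathbb{N},\ i \in \mathbb{Z}).
\end{equation}
We may take $f(\sigma,\sigma,\sigma) = \sigma$ for every $\sigma \in \Sigma$: a cell with no head nearby does not change, and a triple with three heads never occurs.

\section{Timed CLTLoc Games}
\label{sec:games}

\begin{definition}[\cite{MRS}]
A \emph{Timed Arena} is a Timed Automaton whose locations are split into a set $Q_\cont$ owned by the controller and a set $Q_\env$ owned by the environment.
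A \emph{reachability TCG} is a pair $(\aut,\winCond)$, where $\aut$ is a Timed Arena and $\winCond = \varphi \Until \psi$ with $\varphi,\psi$ pure.
\end{definition}

The formula $\winCond$ may mention \emph{external} clocks, which are not in $X_\aut$ and which the controller may reset.
Let $X$ be the set of all clocks of $\aut$ and $\winCond$.
A \emph{configuration} is a pair $s=(q,v)$, where $v$ is a valuation of $X$; it is \emph{initial} if $q \in Q_0$ and $v=0$.
A \emph{command} is a pair $b=(a,E)$, with $a \in \act$ and $E \subseteq X \setminus X_\aut$.
The possible results of $b$ after a delay $\delta \ge 0$ are
\[
\step(s,b,\delta) =
\left\{ \bigl(q', (v+\delta)[Y \cup E \leftarrow 0]\bigr)
\;\middle|\;
\begin{array}{@{}l@{}}
(q,a,\gamma,Y,q') \in T,\quad v+\delta \models \gamma \land \inv(q),\\
(v+\delta)[Y \leftarrow 0] \models \inv(q')
\end{array}
\right\}.
\]

\textbf{Plays and strategies.}
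In a \emph{round} from $s=(q,v)$, the controller chooses $b$, the owner of $q$ chooses $\delta$, and the environment chooses the next configuration in $\step(s,b,\delta)$.
As in~\cite{MRS}, the players may only make choices that allow the round to be completed, and such choices are assumed to exist throughout the game.
A \emph{play} is an infinite sequence of rounds from an initial configuration; its \emph{position} $k$ is the configuration after $k$ rounds.
A controller strategy gives the controller's choices as a function of the history.
It is \emph{winning} from an initial configuration if all plays from there that follow it satisfy $\winCond$.
\emph{Solving} the game means deciding whether some initial configuration has a winning strategy.

In~\cite{MRS}, the set $E$ is supplied by a separate function of the history, the reset policy.
The history and the policy determine the external clocks, so a strategy together with a reset policy there amounts to a strategy here.
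That paper also assumes arenas to be \emph{strongly non-Zeno}: every cycle resets some clock $x$ and has a guard that forces $x \ge 1$.
Our upper bound does not need this assumption, and our hard instances satisfy it.

\section{Solving Reachability Timed CLTLoc Games}
\label{sec:solving}

Fix a reachability TCG $(\aut, \varphi \Until \psi)$.
Let $C$ be one more than its largest constant ($C=1$ if there is none), and let $K = |X|+1$.
We first show how to round valuations to a finite grid, and then compute the winning configurations on that grid.

\subsection{Rounding Clock Valuations}

\begin{definition}
A \emph{warp} is an increasing bijection $h : \mathbb{R} \to \mathbb{R}$ with $h(0)=0$ and $h(t+1)=h(t)+1$ for all $t$.
We write $v \approx v'$ if there is a warp $h$ such that, for each clock $x$, either $v'(x) = h(v(x))$ or both $v(x)$ and $v'(x)$ are at least $C$.
A set $G$ of configurations is \emph{closed} if $(q,v) \in G$ and $v \approx v'$ imply $(q,v') \in G$.
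\end{definition}

The inverse of a warp is a warp, so $\approx$ is symmetric.
A warp is increasing and fixes the integers.
Hence, if $v \approx v'$, then $v$ and $v'$ satisfy the same clock constraints of the game, and $v[Y \leftarrow 0] \approx v'[Y \leftarrow 0]$ for all $Y$.

The \emph{grid} is the set $V$ of valuations with values in $\{0, \frac1K, \frac2K, \dots, C\}$.
We also use the delays $D = \{0, \frac1{2K}, \frac2{2K}, \dots, C\}$.

\begin{lemma}
\label{lem:rounding}
\emph{(i)} If $v \approx v'$ and $\delta \ge 0$, then $v+\delta \approx v'+\delta'$ for some $\delta' \ge 0$.
\emph{(ii)} If $v \in V$ and $\delta \ge 0$, then $v+\delta \approx v+\delta'$ for some $\delta' \in D$.
\emph{(iii)} Every $v$ satisfies $v \approx \hat v$ for some $\hat v \in V$, computable in polynomial time when $v$ is rational.
\end{lemma}

\begin{proof}
(i) Let $h$ witness $v \approx v'$.
Put $\delta' = -h(-\delta) \ge 0$ and $g(t) = h(t-\delta)+\delta'$.
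Then $g$ is a warp, and $g(v(x)+\delta) = v'(x)+\delta'$ whenever $v'(x) = h(v(x))$.
The other clocks stay at least $C$ on both sides.

(ii) If $\delta \ge C$, take $\delta'=C$.
Otherwise, if $\delta$ is a multiple of $1/K$, take $\delta'=\delta$.
In the remaining case, let $\delta'$ be the midpoint of the two multiples of $1/K$ around $\delta$.
Some piecewise linear warp $h$ commutes with translation by $1/K$ and sends $\delta$ to $\delta'$.
Since $v(x)$ is a multiple of $1/K$, we get $h(v(x)+\delta) = v(x)+\delta'$.

(iii) Let $r_1 < \dots < r_j$ be the distinct nonzero fractional parts of the values of $v$.
Since $j<K$, some piecewise linear warp $h$ sends each $r_i$ to $i/K$.
Take $\hat v(x) = \min\{h(v(x)), C\}$, which is computed by sorting the fractional parts.
\end{proof}

\subsection{Controllable Predecessor Operator}

For a set $G$ of configurations, let $\pi(G)$ contain the configurations from which the controller can force the next one into $G$.
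That is, $s=(q,v)$ is in $\pi(G)$ if there is a command $b$ such that
\begin{equation}
\label{eq:pi}
\begin{array}{ll}
\varnothing \ne \step(s,b,\delta) \subseteq G \text{ for some } \delta \ge 0 & \text{if } q \in Q_\cont,\\[2pt]
\varnothing \ne \bigcup_{\delta \ge 0} \step(s,b,\delta) \subseteq G & \text{if } q \in Q_\env.
\end{array}
\end{equation}

\begin{lemma}
\label{lem:pi}
If $G$ is closed, then so is $\pi(G)$.
Moreover, for $v \in V$, restricting $\delta$ to $D$ does not change the truth of~\eqref{eq:pi}.
\end{lemma}

\begin{proof}
A delay matters in~\eqref{eq:pi} only through two facts: whether $\step(s,b,\delta)$ is empty, and whether it is contained in $G$.
Both are unchanged when $v+\delta$ is replaced by a $\approx$-related valuation, because the same transitions are enabled and each leads to $\approx$-related valuations.
The first claim now follows from Lemma~\ref{lem:rounding}(i), applied in both directions, and the second from Lemma~\ref{lem:rounding}(ii).
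\end{proof}

\begin{proposition}
\label{prop:upper}
Solving reachability TCGs is in EXPTIME, even when the number of clocks is part of the input.
\end{proposition}

\begin{proof}
Let $G_0$ and $S_\varphi$ be the sets of configurations that satisfy $\psi$ and $\varphi$, respectively, and put
\[
G_{j+1} = G_j \cup \bigl(S_\varphi \cap \pi(G_j)\bigr).
\]
The sets $G_0$ and $S_\varphi$ are closed, so every $G_j$ is closed by Lemma~\ref{lem:pi}.
By Lemma~\ref{lem:rounding}(iii), $G_j$ is therefore determined by its intersection with $Q \times V$, a set of size $N = |Q|(KC+1)^{|X|}$.
The increasing sequence $(G_j)$ thus stabilizes within $N$ steps: $G_{N+1}=G_N$.

The controller wins exactly from $G_N$.
Indeed, in $G_{j+1} \setminus G_j$ the formula $\varphi$ holds and the controller can force the play into $G_j$; repeating this leads to $G_0$.
Outside $G_N$, the formula $\psi$ fails, and a configuration that satisfies $\varphi$ is not in $\pi(G_N)$.
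So, against any strategy, the environment can stay outside $G_N$ forever or until $\varphi$ fails.
Either way, $\varphi \Until \psi$ is violated.

It remains to tabulate $G_0,\dots,G_N$ on $Q \times V$, which contains the initial configurations.
By Lemma~\ref{lem:pi}, an entry for $G_{j+1}$ is found by trying every command, every delay in $D$, and every transition.
Each resulting configuration $(q',v')$ is tested by looking up $(q',\widehat{v'})$ in the table of $G_j$.
For an input of length $\ell$, the numbers $N$, $|D|$, and $|\act|\,2^{|X|}$ are all $2^{O(\ell^2)}$, and so is the total running time.
\end{proof}

\section{Computational Complexity of Solving Reachability Timed CLTLoc Games}
\label{sec:complexity}

We now reduce an arbitrary language $L$ in EXPTIME to reachability TCGs, using the notation of Section~\ref{sec:background}.
The play walks from row $H$ of the computation table back to row $0$.
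The location is the symbol that the controller claims for the current cell, and a clock $y$ that is never reset identifies that cell.

Given an input $w$ of length $n$, put $m = 4H$.
The arena $\aut_w$ has clocks $x$ and $y$, trivial invariants, and one environment location $q_\sigma$ for each $\sigma \in \Sigma$; only $q_\alpha$ is initial.
Its actions are the triples $a=(a_{-1},a_0,a_1) \in \Sigma^3$, and its transitions are
\[
\bigl(q_{f(a)},\ a,\ x = m+d,\ \{x\},\ q_{a_d}\bigr) \qquad \text{for } a \in \Sigma^3 \text{ and } d \in \{-1,0,1\}.
\]
Thus, the controller justifies the claimed symbol by a triple, and the environment challenges one entry by its choice of delay.
The winning condition is $\Diamond \psi_w$, where
\[
\psi_w \;=\; \bigvee_{i=0}^{n} \bigl(q_{R_0(i)} \land y = Hm+i\bigr)
\;\lor\; \bigl(q_\blank \land Hm-H \le y < Hm\bigr)
\;\lor\; \bigl(q_\blank \land Hm+n < y \le Hm+H\bigr).
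\]
When $y=Hm+i$ with $i \in \mathbb{Z}$, this formula says that $|i| \le H$ and the location is $q_{R_0(i)}$.

Every transition resets $x$ and forces $x \ge 1$, so $\aut_w$ is strongly non-Zeno.
No play blocks, since $q_\sigma$ is always entered with $x=0$ and offers the action $(\sigma,\sigma,\sigma)$.
Each round lasts $m-1$, $m$, or $m+1$ time units, so at position $k$ we have $y = km+i$ for an integer $i$ with $|i| \le k$.

\begin{lemma}
\label{lem:claim}
Suppose that, after $k \le H$ rounds, the location is $q_\sigma$ and $y=km+i$.
Then the controller can win from there if, and only if, $\sigma = R_{H-k}(i)$.
\end{lemma}

\begin{proof}
At position $H$, the clock $y$ lies in the interval $[Hm-H, Hm+H]$.
Each round adds at least $m-1 > 2H$ to $y$, so $y$ lies outside this interval at every other position.
Hence, a play is winning exactly when $\psi_w$ holds at position $H$.
This gives the claim for $k=H$, and we proceed by downward induction.

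For $k<H$, the controller chooses a triple $a$ with $f(a)=\sigma$.
The environment then has three replies: for $d \in \{-1,0,1\}$, it can move to $q_{a_d}$ with $y=(k+1)m+i+d$.
By induction, the controller wins after all three exactly when
\[
a = \bigl(R_{H-k-1}(i-1),\ R_{H-k-1}(i),\ R_{H-k-1}(i+1)\bigr).
\]
By~\eqref{eq:rule}, this triple is available in $q_\sigma$ exactly when $\sigma = R_{H-k}(i)$.
\end{proof}

\begin{theorem}
\label{thm:main}
With constants in binary, solving reachability TCGs is EXPTIME-complete on Timed Arenas with at least two clocks.
Hardness holds for every fixed number of clocks that is at least two.
\end{theorem}

\begin{proof}
Membership is Proposition~\ref{prop:upper}.
For hardness, Lemma~\ref{lem:claim} with $k=i=0$ shows that the controller wins $(\aut_w, \Diamond\psi_w)$ if, and only if, $\alpha = R_H(0)$.
By~\eqref{eq:accept}, this means $w \in L$.
The game is built in polynomial time: $\Sigma$ and $f$ are fixed, $\psi_w$ has $n+3$ disjuncts, and all constants have $O(p(n)+1)$ bits.
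The arena has two clocks, and unused clocks can be added at will.
\end{proof}

\begin{remark}
The hard instances of~\cite{MRS} have no environment locations, and their goal is a single location.
The theorem does not ask for this form, but our instances are easily put in it.
Give all locations to the controller, and replace each transition by the two transitions
\[
\bigl(q_{f(a)},\ a,\ x=0,\ \varnothing,\ q_{a_d,d}\bigr)
\qquad\text{and}\qquad
\bigl(q_{a_d,d},\ \mathit{wait},\ x=m+d,\ \{x\},\ q_{a_d}\bigr),
\]
where the locations $q_{\sigma,d}$ are new.
The delays are now forced and the environment picks $d$ by picking the first transition, so two rounds reproduce one original round.
For each disjunct $q_\sigma \land \gamma$ of $\psi_w$, add $(q_\sigma, \mathit{stop}, x=0 \land \gamma, \varnothing, \goal)$, and add the loop $(\goal, \mathit{wait}, x \ge 1, \{x\}, \goal)$.
The controller can enter $\goal$ from the original locations exactly when $\psi_w$ holds, so the objective $\Diamond\goal$ has the same winner as before.
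No play blocks, and every cycle contains a $\mathit{wait}$ transition, so the arena is still strongly non-Zeno.
\end{remark}

\section{Conclusion and Future Works}
\label{sec:conclusion}

We have reproved the EXPTIME-completeness theorem of~\cite{MRS} from the definitions.
The lower bound uses the local rule of a Turing machine as the arena and the first row of its computation as the goal.
The upper bound is a fixed point tabulated on a grid.
Both arguments concern reachability conditions only; it would be interesting to know whether equally direct proofs exist for TCGs with arbitrary CLTLoc winning conditions.

\end{document}
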